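\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{The law of large numbers implies compound Poisson fluctuations for subgraph counts in sparse block multigraphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $W$ count the copies of a fixed multigraph $G$ in a stochastic block model with multiple edges, in which the classes are given and each pair of vertices is joined with probability tending to zero. Suppose that, for each pattern of classes, the number of copies has a finite mean and is asymptotic to it in probability. We prove that $W$ then has the same limits in distribution as an explicit compound Poisson variable, under every centring and scaling. There is no balance condition on $G$, and the multiplicity distributions may vary with the number of vertices and need no further moments. In particular, if the non-zero multiplicities have a fixed law for which $\E W<\infty$, the result covers every $G$ throughout the sparse range above its threshold. With one class, the possible limits are exactly the infinitely divisible laws without negative jumps. With one class, a simple graph $G$ and power-law multiplicities of index in $(1,2)$, the limit is stable, and we find the normalisation. At the threshold, for bounded multiplicities and comparable edge probabilities, the approximation holds if and only if any two densest subgraphs of the simple graph underlying $G$ share an edge.
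\end{abstract}

\noindent{\bf AMS 2020 Subject Classification:} Primary 60F05, 05C80; secondary 60E07, 62E17

\section{Introduction}

To decide whether a motif is unusually frequent in a network, one needs the distribution of its count under a null model. Copies of a motif come in overlapping clumps, and for this reason compound Poisson laws have been proposed as general approximations \cite{picard}. Clumping is strongest in networks with multiple edges, where one pair of vertices with a large multiplicity can carry a great many copies.

The justification of such approximations has largely been confined to special motifs near their threshold of appearance. In the Erd\H{o}s--R\'enyi graph, counts of strictly balanced graphs are approximately Poisson \cite{bhj}. Bollob\'as and Wierman \cite{bw} described the threshold limits for other graphs, and Stark \cite{stark} gave compound Poisson bounds for some of them. Coulson, Gaunt and Reinert \cite{cgr} introduced the \emph{stochastic block multigraph model} (SBMM), in which the number of edges between two vertices has an arbitrary law depending on their classes. They proved compound Poisson bounds in total variation when the simple graph underlying the motif is strictly balanced. These bounds contain a Stein factor that can be exponential in the expected number of clumps \cite{bcl,daly}, and they need overlaps between different clumps to be rare. Poisson limits for strictly balanced motifs in other multigraph models are given in \cite{collet}.

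Above the threshold, a copy may overlap with very many others. For simple random graphs the count is then asymptotically normal: see \cite{rucinski,bkr} for the Erd\H{o}s--R\'enyi graph and \cite{cccb} for sparse graphon models. Additive edge weights with a fourth moment are treated in \cite{ps}. Stable limits are known for particular families of motifs in models with large communities or hubs \cite{bkl,ho}. With general multiplicities a normal limit cannot be expected, and we know of no earlier description of the fluctuations of a general motif count in that setting.

This paper shows that a single compound Poisson law describes them. Let $W$ be the number of copies of a fixed multigraph $G$. Define the \emph{clump} of a copy to be the set of all copies that use one of its vertex pairs, and put
\begin{equation}\label{introlam}
\lambda_k=\frac1k\,\E\,\#\{\text{copies of $G$ whose clump has size $k$}\},\qquad k\ge1 .
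\end{equation}
This is the formula of \cite{bcl,roos,cgr}, except that the clumps in \cite{cgr} consist of the copies on one vertex set. Let $W^\circ$ have the compound Poisson law $CP(\boldsymbol\lambda)$. For one class, our main result (Theorem \ref{main}) reads as follows.

\begin{quote}
\emph{Suppose that each pair of vertices is joined with probability tending to zero, that $0<\E W<\infty$, and that $W/\E W\to1$ in probability. Then, for all $a_n>0$ and $b_n$, the variable $(W-b_n)/a_n$ converges in distribution if and only if $(W^\circ-b_n)/a_n$ does, and the limits agree.}
\end{quote}

With several classes we condition on the classes, and assume the law of large numbers for each pattern of classes. The theorem is an analogue, for subgraph counts, of Gnedenko's theorem on accompanying laws for independent summands \cite{gk}. It reduces every question about limit laws to the distribution of the size of one clump. It implies that all limits are infinitely divisible, although $W$ is a polynomial of degree $e(G)$ in the multiplicities. If the non-zero multiplicities have a fixed law for which $\E W<\infty$, it applies to every motif throughout the sparse range above the threshold. The approximation is in distribution, so it does not replace the total variation bounds of \cite{cgr} where those apply.

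The obstruction to compound Poisson behaviour is a copy with two disjoint parts, each of which supports a large clump. When a copy is sampled by size biasing, the multiplicities of its pairs are independent, and the law of large numbers makes it unlikely that a given part supports a large clump. Two such parts should therefore be much less likely than one. To prove this without moments, we construct a truncation that is monotone in the multiplicities and has few minimal forbidden configurations. A resampling argument then removes the truncation from \eqref{introlam}. Three standard tools are used: the differential equation method of Tikhomirov \cite{tikh}, a resampling formula for covariances of the kind used by Chatterjee \cite{chatterjee}, and control of a positive polynomial by its conditional expectations, as in Kim and Vu \cite{kimvu}.

Section \ref{sec2} contains the notation, the differential equation and the truncation. Section \ref{sec3} gives an explicit bound on characteristic functions for arbitrary independent multiplicities with $\E W<\infty$, which includes the degree-corrected model of \cite{kn}. Section \ref{sec4} proves the main theorem and identifies the possible limits. Section \ref{sec5} treats power-law multiplicities and the threshold itself.

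\section{The setup}\label{sec2}

\subsection{Subgraph counts and clumps}

Let $G$ be a fixed non-empty multigraph without loops or isolated vertices. It has $v$ vertices, $d$ adjacent pairs of vertices, and largest multiplicity $t$. Write $G_0$ for its underlying simple graph, and $m(G_0)=\max_{H\subseteq G_0}e(H)/v(H)$. In Sections \ref{sec2} and \ref{sec3}, the positive constants $c,C$ depend only on $d$ and $t$.

Let $I$ be the set of pairs from $\{1,\dots,n\}$. The pair $j\in I$ carries $Y_j$ edges, where the $Y_j$ are independent, and
\[
p=\max_j\P(Y_j\ne0).
\]
A \emph{position} is a function $\alpha:I\to\{0,\dots,t\}$ that describes a multigraph isomorphic to $G$, isolated vertices being ignored. Its support $S_\alpha$ has $d$ elements. The number of copies at $\alpha$ and the total number of copies are
\[
X_\alpha=\prod_{j\in S_\alpha}\binom{Y_j}{\alpha(j)},\qquad W=\sum_\alpha X_\alpha .
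\]
We assume throughout that $0<\E W<\infty$, and we discard the positions with $\E X_\alpha=0$.

Write $\alpha\sim\beta$ if $S_\alpha\cap S_\beta\ne\emptyset$. The clump size at $\alpha$ and the parameters \eqref{introlam} are
\[
Z_\alpha=\sum_{\beta\sim\alpha}X_\beta,\qquad
\lambda_k=\frac1k\sum_\alpha\E[X_\alpha\one(Z_\alpha=k)].
\]
The variable $W^\circ\sim CP(\boldsymbol\lambda)$ has mean $\E W$, and $\E\ee^{\ii uW^\circ}=\ee^{h(u)}$, where
\begin{equation}\label{h}
h(u)=\sum_k\lambda_k(\ee^{\ii uk}-1)=\E\sum_\alpha X_\alpha\frac{\ee^{\ii uZ_\alpha}-1}{Z_\alpha}.
\end{equation}
Terms with $X_\alpha=0$ are omitted from such sums. For $x>0$, put
\[
\Lambda(x)=\sum_{k>x}\lambda_k,\qquad s^2(x)=\sum_k\min(k,x)^2\lambda_k .
\]

For non-empty $U\subseteq I$, let $Y_U=(Y_j)_{j\in U}$ and
\[
N_U=\sum_{\alpha:S_\alpha\supseteq U}X_\alpha,\qquad D_j=N_{\{j\}},\qquad M=\max_jD_j .
\]
Thus $D_j\le Z_\alpha\le dM$ for $j\in S_\alpha$. Conditioning on $Y_U=y$ always means substituting $y$ for $Y_U$, so it is defined for every vector $y$ of non-negative integers.

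\begin{lemma}\label{levy}
For $x>0$ we have $\P(M>x)\le d\Lambda(x)$. If $p\le1/2$, then also
\[
\P(M>x)\le2^{d+2}\,\P(|W-b|>2^{-d-2}x)\qquad\text{for every real $b$}.
\]
The second inequality remains true when $W$ and $M$ are formed from any subfamily of the positions.
\end{lemma}

\begin{proof}
If $D_j=M>x$, each of the $M$ copies through $j$ has clump size in $(x,dM]$. Hence $\sum_\alpha X_\alpha\one(Z_\alpha>x)/Z_\alpha\ge1/d$, and taking expectations proves the first claim.

For the second, write $Y_j=B_j\xi_j$, where all the factors are independent and the $B_j$ are fair Bernoulli variables. If $M(Y)>x$ then $M(\xi)>x$. Condition on such a $\xi$, and choose $j$ with $D_j(\xi)>x$. The variable $D_j(Y)$ lies in $[0,D_j(\xi)]$ and has conditional mean $2^{-d}D_j(\xi)$. It therefore exceeds $2^{-d-1}x$ with conditional probability at least $2^{-d-1}$. On that event, flipping $B_j$ changes $W$ by more than $2^{-d-1}x$. Flipping $B_j$ preserves the conditional law, so $2\P(|W-b|>2^{-d-2}x\mid\xi)\ge2^{-d-1}$.
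\end{proof}

\subsection{A differential equation for the characteristic function}

Let $\bar X_\alpha$ be a function of $Y_{S_\alpha}$ with $0\le\bar X_\alpha\le X_\alpha$. Define $\bar W,\bar Z_\alpha,\bar N_U,\bar D_j$ and $\bar h$ by using $\bar X$ in place of $X$; for $\bar h$, use the last expression in \eqref{h}. Put
\[
\ell_U(y)=\E[\bar N_U\mid Y_U=y],\qquad \bar V=\sum_{\alpha\sim\beta}\bar X_\alpha\bar X_\beta,\qquad\sigma^2=\E\bar V .
\]
Sums over $\alpha\sim\beta$ are over ordered pairs and include $\alpha=\beta$. Note that $\sum_j\bar D_j^2\le d\bar V$.

Call the family \emph{$K$-bounded} if $\ell_U(Y_U)\le K$ almost surely for every non-empty $U$. In that case, for every function $T\ge0$ of $Y_R$,
\begin{equation}\label{attach}
\E\Big[T\sum_{\beta:S_\beta\cap R\ne\emptyset}\bar X_\beta\Big]\le2^{|R|}K\,\E T ,
\end{equation}
as one sees by splitting the sum according to $S_\beta\cap R$. Repeated use of \eqref{attach} gives
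\begin{equation}\label{moments}
\sigma^2\le2^dK\,\E W,\qquad \E\sum_\alpha\bar X_\alpha\bar Z_\alpha^2\le4^dK\sigma^2,\qquad \E\bar V^2\le\sigma^4+CK^2\sigma^2 .
\end{equation}
In the last estimate, $\sigma^4$ accounts for two pairs of positions with disjoint supports. In the remaining terms the two positions of the second pair are attached one at a time.

Let $Y^*$ be an independent copy of $Y$. Let $\ell_U^*$ be the maximum of $\ell_U(y)$ over the vectors with $y_j\in\{Y_j,Y^*_j\}$ for all $j\in U$, and set
\[
\Pi=\sum_{\alpha\sim\beta}\ \sum_{\emptyset\ne U\subseteq S_\beta\setminus S_\alpha}\E[\bar X_\alpha\bar X_\beta\,\ell_U^*].
\]
This quantity measures the failure of the relation $\sim$ to be transitive. For a $K$-bounded family, $\Pi\le2^dK\sigma^2$.

\begin{lemma}\label{ode}
For a $K$-bounded family and every real $u$,
\[
|\E\ee^{\ii u\bar W}-\ee^{\bar h(u)}|\le d\,\ee^{u^2\sigma^2/2}\big(pu^2\sigma^2+|u|^3\Pi\big).
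\]
\end{lemma}

\begin{proof}
Let $\phi(u)=\E\ee^{\ii u\bar W}$, $f_\alpha=\bar X_\alpha\ee^{\ii u\bar Z_\alpha}$ and $g_\alpha=\ee^{\ii u(\bar W-\bar Z_\alpha)}$. Then
\[
\phi'(u)=\ii\sum_\alpha\E[f_\alpha g_\alpha],\qquad \bar h'(u)=\ii\sum_\alpha\E f_\alpha,\qquad|\E g_\alpha-\phi(u)|\le|u|\E\bar Z_\alpha .
\]
Since $\bar D_j=0$ when $Y_j=0$, the Cauchy--Schwarz inequality gives
\[
\sum_\alpha\E\bar X_\alpha\,\E\bar Z_\alpha\le\sum_j(\E\bar D_j)^2\le p\sum_j\E\bar D_j^2\le dp\sigma^2 .
\]

To bound the covariances, order $I$. Let $Y^j$, $Y^{<j}$ and $Y^{\le j}$ be obtained from $Y$ by taking the indicated coordinates from $Y^*$. By telescoping, and then exchanging $Y_j$ with $Y_j^*$,
\[
\E[f_\alpha g_\alpha]-\E f_\alpha\E g_\alpha
=\frac12\sum_j\E\big[(f_\alpha(Y)-f_\alpha(Y^j))(g_\alpha(Y^{<j})-g_\alpha(Y^{\le j}))\big].
\]
The terms with $j\in S_\alpha$ vanish, because $g_\alpha$ does not depend on those coordinates. In the other terms $\bar X_\alpha$ is unchanged by resampling $j$. Using the same exchange again, the absolute value of the covariance is at most
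\[
u^2\sum_{\beta\sim\alpha}\ \sum_{j\in S_\beta\setminus S_\alpha}\E\Big[\bar X_\alpha\bar X_\beta\sum_{\gamma\not\sim\alpha,\ S_\gamma\ni j}\big(\bar X_\gamma(Y^{<j})+\bar X_\gamma(Y^{\le j})\big)\Big].
\]
Condition on $Y$ and $Y^*$ on $S_\alpha\cup S_\beta$. The set $U=S_\gamma\cap(S_\alpha\cup S_\beta)$ is a non-empty subset of $S_\beta\setminus S_\alpha$, and the positions $\gamma$ with a given $U$ contribute at most $2\ell_U^*$. So the absolute values of the covariances sum to at most $2du^2\Pi$, and
\[
|\phi'(u)-\bar h'(u)\phi(u)|\le dp\sigma^2|u|+2d\Pi u^2 .
\]
Now integrate $(\phi\,\ee^{-\bar h})'$, using $-u^2\sigma^2/2\le\operatorname{Re}\bar h(u)\le0$.
\end{proof}

\subsection{A monotone truncation}

Define $\theta_d=1/(4(1+2^d))$ and $\theta_r=\theta_{r+1}^2/(1+2^d)$ for $0\le r<d$. Fix $x>0$. For $1\le|U|\le d$, call a vector $y$ indexed by $U$ \emph{bad} if
\[
\P(N_U>x\mid Y_U=y)\ge\theta_{|U|}.
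\]
Call it \emph{minimal} if it is bad and none of its proper non-empty restrictions is bad. The \emph{truncation at level $x$} is
\[
\bar X_\alpha=X_\alpha\,\one(\text{$Y_U$ is not bad for any non-empty $U\subseteq S_\alpha$}).
\]
Since $N_U$ is increasing in $Y$, the indicator is decreasing in every coordinate.

\begin{lemma}\label{trunc}
The truncation at level $x$ satisfies $\ell_U(y)\le2x$ for all non-empty $U$ and all $y$. If $\eta=\P(M>x)$ is at most a sufficiently small constant, then
\begin{equation}\label{minimal}
\sum_U\P(Y_U\text{ is minimal})\le C\eta,\qquad\P(\bar W\ne W)\le C\eta,\qquad\sigma^2\le Cs^2(x).
\end{equation}
\end{lemma}

\begin{proof}
We use the following second moment estimate. Let $T_R\ge0$ be a function of $Y_R$ for $|R|\le d$. Fix $U$, possibly empty, and suppose that $\E[\sum_{R\supseteq U'}T_R\mid Y_{U'}=y']\le L$ for all $U'\supsetneq U$ and all $y'$. Put $T=\sum_{R\supseteq U}T_R$ and $g=\E[T\mid Y_U=y]$. Then
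\begin{equation}\label{second}
\E[T^2\mid Y_U=y]\le g^2+2^dLg .
\end{equation}
Indeed, two terms whose index sets intersect exactly in $U$ are conditionally independent, and for each $R$ there are at most $2^d$ other possible intersections.

We prove $\ell_U\le2x$ by downward induction on $|U|$, the case $|U|>d$ being trivial. The number $\ell_U(y)$ is finite because $0<\E X_\alpha<\infty$ for all $\alpha$. If it exceeds $2x$, then \eqref{second} and the Paley--Zygmund inequality give $\P(\bar N_U>x\mid Y_U=y)\ge\theta_d$. Then $y$ is bad, so $\ell_U(y)=0$, a contradiction.

Next take $T_R=\one(Y_R\text{ is minimal})$. We show by downward induction that $g\le1$ for all non-empty $U$ and all $y$. If $y$ is bad, only $R=U$ can contribute, so $g\le1$. Otherwise only sets $R\supsetneq U$ contribute, and we may assume $|U|<d$. Let $T'\le T$ count the contributing sets for which also $N_R>x$. By the definition of badness, $\E[T'\mid Y_U=y]\ge\theta_{|U|+1}g$. Hence, by \eqref{second} and Cauchy--Schwarz,
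\begin{equation}\label{exists}
\P(T'>0\mid Y_U=y)\ge\frac{\theta_{|U|+1}^2\,g}{g+2^d}.
\end{equation}
The event $T'>0$ implies $N_U>x$. If $g>1$, the right side of \eqref{exists} exceeds $\theta_{|U|}$, so $y$ would be bad. This completes the induction.

Inequality \eqref{exists} now also holds for $U=\emptyset$, where $T'>0$ implies $M>x$. If $\eta\le\theta_0$, it gives first $g\le1$ and then $g\le\eta/\theta_0$. This is the first estimate in \eqref{minimal}. The second follows because every bad vector has a minimal restriction.

Finally, on the event $\{\bar W=W,\ M\le x\}$ we have $Z_\alpha\le dx$ for all $\alpha$, and therefore
\[
\bar V=\sum_\alpha X_\alpha Z_\alpha\le d^2\sum_\alpha X_\alpha\min(Z_\alpha,x)^2/Z_\alpha .
\]
The complement of this event has probability at most $C\eta$. By \eqref{moments} and Cauchy--Schwarz,
\[
\sigma^2\le d^2s^2(x)+C\sqrt\eta\,(\sigma^2+x\sigma).
\]
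For small $\eta$ this yields $\sigma^2\le C(s^2(x)+\eta x^2)$, and $\eta x^2\le dx^2\Lambda(x)\le ds^2(x)$ by Lemma \ref{levy}.
\end{proof}

\section{Compound Poisson approximation: the case of arbitrary independent multiplicities}\label{sec3}

Let $\P_\alpha$ be the probability measure with density $X_\alpha/\E X_\alpha$. Under $\P_\alpha$ the $Y_j$ are still independent. For $j\notin S_\alpha$ their laws are unchanged, and for $j\in S_\alpha$ the law of $Y_j$ is $\pi_{j,\alpha(j)}$, where
\begin{equation}\label{biased}
\pi_{j,r}(y)=\binom yr\P(Y_j=y)\Big/\E\binom{Y_j}{r}.
\end{equation}
We use only those $(j,r)$ with $r=\alpha(j)\ge1$ for some position $\alpha$. The law $\pi_{j,r}$ stochastically dominates that of $Y_j$. Put
\[
\rho(z)=\max_\alpha\P_\alpha(Z_\alpha>z).
\]

\begin{theorem}\label{bound}
Let the multiplicities be independent, with $0<\E W<\infty$. For all $0<z\le x$ and all real $u$,
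\[
|\E\ee^{\ii uW}-\E\ee^{\ii uW^\circ}|\le C\Lambda(x)+C\ee^{Cu^2s^2(x)}\Big\{p+|u|z+(1+|u|x)\rho(z)^{1/(d+1)}\Big\}.
\]
\end{theorem}

\begin{proof}
Truncate at level $x$, put $\eta=\P(M>x)$, and let $\varepsilon>0$ satisfy $\varepsilon^{d+1}\ge\rho(z)$. We prove that, if $\eta$ and $\varepsilon$ are at most a sufficiently small constant, then
\begin{equation}\label{working}
|\E\ee^{\ii uW}-\E\ee^{\ii uW^\circ}|\le C\eta+C\ee^{u^2\sigma^2}\{p+|u|z+(1+|u|x)\varepsilon\}.
\end{equation}
The theorem then follows from Lemmas \ref{levy} and \ref{trunc} on letting $\varepsilon\downarrow\rho(z)^{1/(d+1)}$, since it is trivial when $\Lambda(x)$ or $\rho(z)$ is not small.

\smallskip
\emph{Step 1: typical values.} Let $\kappa_{j,r}$ be the least integer with $\pi_{j,r}((\kappa_{j,r},\infty))\le\varepsilon$, so that $\pi_{j,r}([\kappa_{j,r},\infty))>\varepsilon$. For non-empty $U\subseteq S_\beta$, call a vector $y$ indexed by $U$ \emph{typical for $\beta$} if $y_j\le\kappa_{j,\beta(j)}$ for all $j\in U$. The function $N_U$ is increasing and is at most $Z_\beta$. Stochastic domination therefore gives, for typical $y$,
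\[
\rho(z)\ge\P_\beta\big(N_U>z,\ Y_j\ge\kappa_{j,\beta(j)}\text{ for all }j\in U\big)\ge\varepsilon^d\,\P(N_U>z\mid Y_U=y).
\]
So $\P(N_U>z\mid Y_U=y)\le\varepsilon$. As $z\le x$ and we may assume $\varepsilon<\theta_1$, \emph{a typical vector is not bad}. Moreover, \eqref{second} and Cauchy--Schwarz give $\ell_U(y)\le z+(C\varepsilon x\,\ell_U(y))^{1/2}$, and hence
\begin{equation}\label{typ}
\ell_U(y)\le2z+C\varepsilon x\qquad\text{for typical $y$}.
\end{equation}

\emph{Step 2: the bound on $\Pi$.} For $U\subseteq S_\beta\setminus S_\alpha$, it follows from \eqref{typ} that
\[
\ell_U^*\le2z+C\varepsilon x+2x\sum_{j\in U}\big\{\one(Y_j>\kappa_{j,\beta(j)})+\one(Y_j^*>\kappa_{j,\beta(j)})\big\}.
\]
Fix $j\in U$. The variable $\bar X_\alpha$ does not depend on $Y_j$, and the truncation indicator of $\beta$ is decreasing in $Y_j$. An increasing and a decreasing function of one variable are non-positively correlated. Applying this under $\P_\beta$, given all the other coordinates, yields
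\[
\E[\bar X_\alpha\bar X_\beta\one(Y_j>\kappa_{j,\beta(j)})]\le\varepsilon\,\E[\bar X_\alpha\bar X_\beta].
\]
The same holds for $Y_j^*$, by independence and stochastic domination. Thus $\Pi\le C(z+\varepsilon x)\sigma^2$, and Lemmas \ref{ode} and \ref{trunc} give
\begin{equation}\label{half}
|\E\ee^{\ii uW}-\ee^{\bar h(u)}|\le C\eta+C\ee^{u^2\sigma^2}\{p+|u|(z+\varepsilon x)\}.
\end{equation}

\emph{Step 3: removing the truncation from the parameters.} We claim that
\begin{equation}\label{compare}
|h(u)-\bar h(u)|\le C\eta+C\varepsilon u^2\sigma^2 .
\end{equation}
Both exponents have non-positive real part, so \eqref{half} and \eqref{compare} imply \eqref{working}.

Put $Y_{j,0}=Y_j$. For $r\ge1$, put $Y_{j,r}=Y_j$ if $Y_j\le\kappa_{j,r}$. Otherwise let $Y_{j,r}$ be a fresh independent sample from $\pi_{j,r}$ conditioned on $[0,\kappa_{j,r}]$. For $y\le\kappa_{j,r}$, the monotonicity of $\binom{\cdot}{r}$ gives
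\[
\P(Y_j>\kappa_{j,r})\,\pi_{j,r}(y)\le\P(Y_j=y)\,\pi_{j,r}((\kappa_{j,r},\infty))\le\varepsilon\,\P(Y_j=y).
\]
Consequently $\P(Y_{j,r}=y)\le2\P(Y_j=y)$ for every $y$. Let $\mathcal A$ be the union of all sets $U$ such that $(Y_{j,r_j})_{j\in U}$ is minimal for some choice of indices $r_j\ge0$. There are at most $(t+1)^d$ choices for each $U$, so \eqref{minimal} gives $\E|\mathcal A|\le C\eta$.

Write $\psi(k)=(\ee^{\ii uk}-1)/k$ for $k>0$, so that $|\psi(k)|\le2/k$ and $|\psi'(k)|\le u^2/2$. Then
\[
h(u)-\bar h(u)=\E\sum_\alpha\{X_\alpha\psi(Z_\alpha)-\bar X_\alpha\psi(\bar Z_\alpha)\}.
\]
For every $j$ we have $\sum_{\alpha:S_\alpha\ni j}X_\alpha/Z_\alpha\le1$, and likewise for the truncated family. The positions whose support meets $\mathcal A$ therefore contribute at most $4\E|\mathcal A|\le C\eta$ in absolute value.

Suppose that $S_\alpha\cap\mathcal A=\emptyset$. Then $X_\alpha=\bar X_\alpha$, and the term of $\alpha$ has absolute value at most
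\[
\tfrac12u^2\,\bar X_\alpha\sum_{\beta\sim\alpha}(X_\beta-\bar X_\beta).
\]
For $\beta\sim\alpha$, define a vector $\hat Y$ on $S_\beta$ by
\[
\hat Y_j=Y_j\quad(j\in S_\beta\cap S_\alpha),\qquad \hat Y_j=Y_{j,\beta(j)}\quad(j\in S_\beta\setminus S_\alpha).
\]
Let $\mathcal H$ be the event that $\hat Y$ has no bad restriction. Let $\mathcal R$ be the event that $Y_j>\kappa_{j,\beta(j)}$ for some $j\in S_\beta\setminus S_\alpha$.

If $S_\alpha\cap\mathcal A=\emptyset$, then $\mathcal H$ holds. Indeed, a minimal restriction of $\hat Y$ cannot meet $S_\alpha$, by the definition of $\mathcal A$. Nor can it lie in $S_\beta\setminus S_\alpha$, where $\hat Y$ is typical. If in addition $X_\beta\ne\bar X_\beta$, then $\hat Y\ne Y_{S_\beta}$, so $\mathcal R$ holds.

Under $\P_\beta$ the event $\mathcal R$ is independent of $(Y_{S_\alpha},\hat Y)$, because each $\hat Y_j$ with $j\in S_\beta\setminus S_\alpha$ has the same conditional law whether or not it was resampled. Also $\P_\beta(\mathcal R)\le d\varepsilon\le1/2$, and $X_\beta=\bar X_\beta$ on $\mathcal H\cap\mathcal R^c$. Hence
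\[
\E[\bar X_\alpha X_\beta\one_{\mathcal H\cap\mathcal R}]
=\frac{\P_\beta(\mathcal R)}{1-\P_\beta(\mathcal R)}\E[\bar X_\alpha X_\beta\one_{\mathcal H\cap\mathcal R^c}]
\le2d\varepsilon\,\E[\bar X_\alpha\bar X_\beta].
\]
Summing over $\alpha\sim\beta$ proves \eqref{compare}.
\end{proof}

From now on the model depends on $n$, and $G$ stays fixed.

\begin{definition}
We say that $W^\circ$ \emph{accompanies} $W$ on the scale $a_n>0$ if, for every real sequence $b_n$ and along every subsequence, $(W-b_n)/a_n$ converges in distribution if and only if $(W^\circ-b_n)/a_n$ does, and the limits agree.
\end{definition}

The next lemma lets us start from either of the two sequences.

\begin{lemma}\label{tight}
Suppose that $p\to0$ and that one of $(W-b_n)/a_n$ and $(W^\circ-b_n)/a_n$ is tight. Then $M/a_n$ is tight, and for every sufficiently large fixed $A$ the truncation at level $Aa_n$ has $\sigma=O(a_n)$.
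\end{lemma}

\begin{proof}
Suppose first that $(W^\circ-b_n)/a_n$ is tight. Then $\sum_k\lambda_k(1-\cos(uk/a_n))\to0$ as $u\to0$, uniformly in $n$. Averaging over $0\le u\le1/A$ shows that
\[
\sup_n\Lambda(Aa_n)\le\sup_n\frac{s^2(Aa_n)}{(Aa_n)^2}\longrightarrow0\qquad(A\to\infty).
\]
Both claims now follow from Lemmas \ref{levy} and \ref{trunc}.

Suppose instead that $(W-b_n)/a_n$ is tight. Then $M/a_n$ is tight by Lemma \ref{levy}. Take $A$ so large that $\P(\bar W\ne W)\le1/8$ for large $n$. Assume that $\sigma/a_n\to\infty$ along a subsequence, and put $u=1/\sigma$. By \eqref{moments}, $\operatorname{Re}\bar h(u)=-1/2+O(Aa_n/\sigma)$. Lemma \ref{ode}, with the bound $\Pi\le CAa_n\sigma^2$, then gives
\[
|\E\ee^{\ii W/\sigma}|\le\ee^{-1/2}+\tfrac14+o(1).
\]
The left side tends to $1$ by tightness, which is a contradiction.
\end{proof}

\begin{theorem}\label{null}
Let the multiplicities be independent, with $0<\E W<\infty$ and $p\to0$. If
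\begin{equation}\label{neg}
\max_\alpha\P_\alpha(Z_\alpha>\delta a_n)\longrightarrow0\qquad\text{for every }\delta>0,
\end{equation}
then $W^\circ$ accompanies $W$ on the scale $a_n$.
\end{theorem}

\begin{proof}
Work along a subsequence on which one of the two normalised variables converges. By Lemma \ref{tight} we may apply \eqref{working} at $u/a_n$, with $x=Aa_n$, $z=\delta a_n$ and $\varepsilon\to0$. This gives
\[
\limsup_n|\E\ee^{\ii uW/a_n}-\E\ee^{\ii uW^\circ/a_n}|\le C\limsup_n\P(M>Aa_n)+C_{A,u}\,\delta ,
\]
where $C_{A,u}$ does not depend on $\delta$. Let $\delta\to0$ and then $A\to\infty$, and use L\'evy's continuity theorem.
\end{proof}

\begin{remark}
Condition \eqref{neg} plays the part of asymptotic negligibility in the theory of triangular arrays. It concerns the clump of a typical copy, and allows some clumps to have size of order $a_n$. The assumption $p\to0$ cannot be omitted: if $G$ is one edge and the $Y_j$ are fair Bernoulli variables, then $W^\circ$ has twice the variance of $W$, and both are asymptotically normal.
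\end{remark}

\section{Compound Poisson approximation in the SBMM: arbitrary fixed multigraphs}\label{sec4}

Let the vertices be divided into $Q$ classes of sizes $n_1,\dots,n_Q$, where $Q$ is fixed. The multiplicity between vertices in classes $a$ and $b$ is distributed as a variable $Y_{a,b}$. The class sizes and the laws of the $Y_{a,b}$ may depend on $n$ in any way. The classes are given; random classes are discussed in Remark \ref{random}.

Two positions have the same \emph{type} if a class-preserving permutation of the vertices maps one to the other. A type is described by an assignment $\chi$ of classes to the vertices of $G$, so there are at most $Q^v$ types. Let $W_\chi$ be the number of copies of type $\chi$. As before, types with mean zero are discarded. If $Q=1$ there is one type, and $W_\chi=W$.

\begin{theorem}\label{main}
Let $G$ be any fixed multigraph as in Section \ref{sec2}. In the SBMM with given classes, suppose that $p\to0$, that $0<\E W<\infty$, and that
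\begin{equation}\label{lln}
\max_\chi\Big|\frac{W_\chi}{\E W_\chi}-1\Big|\longrightarrow0\qquad\text{in probability}.
\end{equation}
Then $W^\circ$ accompanies $W$ on every scale.
\end{theorem}

\begin{proof}
Work along a subsequence on which $(W-b_n)/a_n$ or $(W^\circ-b_n)/a_n$ converges. By Theorem \ref{null} it suffices to prove \eqref{neg} there.

Fix $\delta>0$ and let $J=\{j:D_j>\delta a_n/d\}$. Truncate at level $Aa_n$. On the event $\bar W=W$ we have $|J|(\delta a_n/d)^2\le d\bar V$. By Lemmas \ref{trunc} and \ref{tight}, this event has probability close to $1$ when $A$ is large, and $\E\bar V=O(a_n^2)$. So $|J|$ is tight.

If $Z_\alpha>\delta a_n$, then $S_\alpha$ meets $J$. Let $M_\chi$ be the largest number of copies of type $\chi$ through one pair. Then
\begin{equation}\label{fraction}
\frac1{\E W_\chi}\sum_{\alpha\text{ of type }\chi}X_\alpha\one(Z_\alpha>\delta a_n)\le\frac{\min(W_\chi,\,|J|M_\chi)}{\E W_\chi}.
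\end{equation}
Lemma \ref{levy}, applied to $W_\chi$ with $b=\E W_\chi$, shows that $M_\chi/\E W_\chi\to0$ in probability. The non-negative variables $W_\chi/\E W_\chi$ have mean $1$ and tend to $1$ in probability, so they are uniformly integrable. The expectation of \eqref{fraction} therefore tends to zero. By symmetry, the expectation of its left side is $\P_\alpha(Z_\alpha>\delta a_n)$ for each $\alpha$ of type $\chi$. This proves \eqref{neg}.
\end{proof}

Condition \eqref{lln} is easy to check above the threshold. For a subgraph $H$ of $G_0$ with at least one edge and no isolated vertices, let
\[
\mu_\chi(H)=\prod_{w\in V(H)}n_{\chi(w)}\prod_{ww'\in E(H)}\E\binom{Y_{\chi(w),\chi(w')}}{r_{ww'}},\qquad\Phi=\min_{\chi,H}\mu_\chi(H),
\]
where $r_{ww'}$ is the multiplicity of $ww'$ in $G$.

\begin{corollary}\label{above}
Suppose that $p\to0$, that $0<\E W<\infty$, that $\Phi\to\infty$, and that the laws \eqref{biased} form a tight family as $n,j,r$ vary. Then $W^\circ$ accompanies $W$ on every scale.
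\end{corollary}

\begin{proof}
Let $W^L_\chi$ count the copies of type $\chi$ that use only pairs with $Y_j\le L$. By tightness, $\E(W_\chi-W_\chi^L)/\E W_\chi\to0$ as $L\to\infty$, uniformly in $n$. Also $\E W_\chi\asymp\mu_\chi(G_0)$. Sort the overlapping pairs of positions by their intersection, and bound the factors of the second position on that intersection by $L^{td}$. This gives
\[
\operatorname{Var}W_\chi^L\le CL^{td}\,\E W_\chi\max_H\frac{\mu_\chi(G_0)}{\mu_\chi(H)}\le\frac{CL^{td}(\E W_\chi)^2}{\Phi}.
\]
Hence \eqref{lln} holds.
\end{proof}

\begin{example}
Let $\P(Y_{a,b}=y)=p_{a,b}\P(\xi_{a,b}=y)$ for $y\ge1$, where the $\xi_{a,b}\ge1$ do not depend on $n$ and $0<\E\binom{\xi_{a,b}}{t}<\infty$. The laws \eqref{biased} then do not depend on $n$. If the classes have linear size and $p_{a,b}\asymp p$, then $\Phi\to\infty$ is equivalent to $np^{m(G_0)}\to\infty$. So Corollary \ref{above} covers the whole sparse range above the threshold, with no moment beyond the one needed for $\E W<\infty$.

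In the Poisson block model of \cite{kn} with means $\omega_{a,b}\to0$, the law \eqref{biased} is that of $r+Po(\omega_{a,b})$. The tightness condition again holds automatically.
\end{example}

\begin{remark}\label{random}
Suppose that the classes are random, as in \cite{cgr}, that $p\to0$, and that \eqref{lln} holds with conditional means given the classes. Then $W$ is accompanied on every scale by the corresponding mixture of compound Poisson laws. To see this, suppose that one of the two normalised mixtures is tight. By Markov's inequality, outside a set of class vectors of arbitrarily small probability, its conditional laws lie in one tight family and the conditional version of \eqref{lln} holds uniformly. Theorem \ref{main} applies along every sequence of the remaining class vectors. So the difference between the conditional characteristic functions tends to zero uniformly over those vectors, and we can average.
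\end{remark}

\begin{corollary}\label{class}
Fix $G$, and consider all sequences of one-class models with $p\to0$, $0<\E W<\infty$ and $W/\E W\to1$ in probability. A law is the limit of $(W-b_n)/a_n$ for some such sequence and some $a_n>0$, $b_n$ if and only if it is infinitely divisible and its L\'evy measure is concentrated on $(0,\infty)$.
\end{corollary}

\begin{proof}
This class of laws is the weak closure of the translates of compound Poisson laws whose L\'evy measures have finite support in $(0,\infty)$; see \cite{gk}. Necessity therefore follows from Theorem \ref{main}. For sufficiency, a diagonal argument reduces the problem to a compound Poisson law with L\'evy measure $\sum_l\nu_l\delta_{x_l}$, the sum being finite.

Give each pair multiplicity $t$ with probability $1/\log n$, and call such pairs light. Give it multiplicity $y_l$ with probability $\nu_l/\binom n2$, where $\binom{y_l}t\sim x_ln^{3/2}$, and call such pairs heavy. All other pairs are empty.

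The number $W_0$ of copies using only light pairs has mean $n^{v+o(1)}$ and standard deviation $O(n^{v-1})$. Consider the number of ways of completing a given $t$-fold edge to a copy of $G$ by means of light pairs. It has mean $q_n=n^{v-2+o(1)}$. Its variance is $o(q_n^2)$, because two dependent completions share a further vertex. Put $a_n=n^{3/2}q_n$. The copies that use at least two heavy pairs have mean number $O(n^{v-1})=o(a_n)$. The copies that use fewer than $t$ edges of some heavy pair in their support also have mean number $o(a_n)$. Therefore
\[
\frac{W-\E W_0}{a_n}-\sum_lx_l\,\#\{j:Y_j=y_l\}\longrightarrow0\qquad\text{in probability}.
\]
The counts on the left converge to independent $Po(\nu_l)$ variables. Finally, $\E(W-W_0)=O(a_n)=o(\E W_0)$, so $W/\E W\to1$ in probability.
\end{proof}

\begin{example}
Without \eqref{lln}, the limit need not be infinitely divisible, even for a tree far above its threshold. Let $G$ be the path with four edges. Give each pair multiplicity $1$ with probability $n^{-1/4}$, multiplicity $n^6$ with probability $1/\binom n2$, and multiplicity $0$ otherwise. The number of heavy pairs converges to $N\sim Po(1)$. With probability tending to $1$ they are vertex-disjoint, no edge joins two of them, and any two are joined by $(4+o(1))n^{1/2}$ light paths of length two. At most $n^{11}$ copies use fewer than two heavy pairs. So $W/(4n^{25/2})$ converges in distribution to $\binom N2$. This law has atoms at $0$ and $1$ but none at $2$, so it is not infinitely divisible.
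\end{example}

\section{Further results}\label{sec5}

\subsection{Stable limits for power-law multiplicities}

We now evaluate the compound Poisson law in a case where $W$ has infinite variance. Let $G$ be simple and let there be one class. Suppose that $\P(Y_j=y)=p\,\P(\xi=y)$ for $y\ge1$, where $\xi\ge1$ has a fixed law with
\begin{equation}\label{tail}
\P(\xi>y)\sim c_\xi\, y^{-\tau},\qquad c_\xi>0,\quad1<\tau<2 .
\end{equation}
Constants may now depend on this law. For a non-empty subgraph $H\subseteq G$ without isolated vertices, let $\mu_H$ be the expected number of copies of $H$ in the random multigraph. Let $N(H,G)$ be the number of subgraphs of $G$ isomorphic to $H$. Then $q_H=N(H,G)\mu_G/\mu_H$ is the expected number of completions of a given copy of $H$ to a copy of $G$. Define $a_n$ by
\begin{equation}\label{scale}
a_n^\tau=\sum_H\mu_H\,q_H^\tau\Big(\frac{c_\xi}{\E\xi}\Big)^{e(H)}\frac{(\log\mu_H)^{e(H)-1}}{(e(H)-1)!},
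\end{equation}
where the sum is over isomorphism classes of such $H$.

\begin{theorem}\label{stable}
In this model, suppose that $p\to0$ and $np^{m(G)}\to\infty$. Then $(W-\E W)/a_n$ converges in distribution to the $\tau$-stable law with characteristic function
\[
\exp\int_0^\infty(\ee^{\ii ux}-1-\ii ux)\,\tau x^{-\tau-1}\,dx .
\]
\end{theorem}

\begin{proof}
Fix a position $\alpha$, and regard each non-empty $U\subseteq S_\alpha$ as a subgraph of $G$. Then
\[
Z_\alpha=\sum_U\xi_UR_U,\qquad\xi_U=\prod_{j\in U}Y_j,\qquad R_U=\sum_{\beta:S_\beta\cap S_\alpha=U}\ \prod_{j\in S_\beta\setminus U}Y_j .
\]
The $R_U$ are independent of $Y_{S_\alpha}$, and $\E R_U\le q_U$. By \cite[Lemma 4.1]{jm}, a product of $k$ independent copies of $\xi$ has tail asymptotic to $c_\xi^k(\tau\log z)^{k-1}z^{-\tau}/(k-1)!$. Size biasing gives, for $|U|=k$,
\begin{equation}\label{product}
\P_\alpha(\xi_U>z)\sim\frac\tau{\tau-1}\Big(\frac{c_\xi}{\E\xi}\Big)^k\frac{(\tau\log z)^{k-1}}{(k-1)!}\,z^{1-\tau}\qquad(z\to\infty).
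\end{equation}
We shall show that, for every $x>0$,
\begin{equation}\label{clumptail}
\frac{\mu_G}{a_n}\P_\alpha(Z_\alpha>xa_n)\longrightarrow\frac\tau{\tau-1}x^{1-\tau}.
\end{equation}

Every $\mu_U$ tends to infinity. Put $w_U=\mu_U^{1-\tau}(\log\mu_U)^{|U|-1}$ and $w=\sum_Uw_U$. Then $w\to0$, and
\[
a_n\asymp\mu_Gw^{1/\tau},\qquad z_U:=a_n/q_U\asymp\mu_Uw^{1/\tau}.
\]
The function $\varphi_k(s)=s^{\tau-1}(1+\log^+(1/s))^{k-1}$ is submultiplicative and is at most $C(1+s^{\tau-1})$. By \eqref{product}, $\P_\alpha(\xi_U>z)\le C\varphi_{|U|}(1/z)$ for all $z>0$. It follows that
\begin{equation}\label{dom}
\frac{\mu_G}{a_n}\P_\alpha(\xi_UR_U>xa_n\mid R_U)\le C\,\frac{w_U}{w}\,\varphi_d(1/x)\big\{1+(R_U/q_U)^{\tau-1}\big\}.
\end{equation}
The last factor is uniformly integrable, because $\tau-1<1$. Passing to a subsequence, assume that each $w_U/w$ converges, and call $U$ \emph{dominant} if the limit is positive. By \eqref{dom}, if $U$ is not dominant then $\P_\alpha(\xi_UR_U>xa_n)=o(a_n/\mu_G)$ for every $x>0$.

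Let $U$ be dominant. Then $\tau\log z_U\sim\log\mu_U$. If $H\cong U$ and $H\subsetneq H'\subseteq G$, then $\mu_{H'}/\mu_H\to\infty$; otherwise the extra logarithm would make $w_{H'}/w_H$ unbounded. In particular $H$ is induced in $G$. So a position that contains $U$ and another pair of $S_\alpha$ contains another vertex of $\alpha$, and thus $\E R_U\sim q_U$. Discarding multiplicities above $L$ changes this mean by a fraction that tends to zero as $L\to\infty$. The resulting variable has variance at most $C_Lq_U^2\max_{H,H'}\mu_H/\mu_{H'}=o(q_U^2)$. Hence $R_U/q_U\to1$ in probability. By \eqref{dom}, the event $|R_U/q_U-1|>\delta$ contributes only $o(a_n/\mu_G)$ to $\P_\alpha(\xi_UR_U>xa_n)$, for every $\delta>0$. Now \eqref{scale} and \eqref{product} give
\begin{equation}\label{marginals}
\frac{\mu_G}{a_n}\sum_U\P_\alpha(\xi_UR_U>xa_n)\longrightarrow\frac\tau{\tau-1}x^{1-\tau}.
\end{equation}

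Next let $U\ne U'$ be dominant, labelled so that there is a pair $j\in U'\setminus U$. For fixed $L$ and $\delta>0$,
\[
\P_\alpha(\xi_U>\delta z_U,\ \xi_{U'}>\delta z_{U'})
\le\P_\alpha(\xi_U>\delta z_U)\P_\alpha(Y_j>L)+\P_\alpha(\xi_{U'\setminus\{j\}}>\delta z_{U'}/L).
\]
The last term is $o(a_n/\mu_G)$: by \eqref{product} it has one logarithm fewer, or it vanishes for large $n$ if $U'=\{j\}$. Letting $L\to\infty$ shows that the left side is $o(a_n/\mu_G)$. So the probability that two terms of $Z_\alpha$ exceed $\delta a_n$ is $o(a_n/\mu_G)$. Off that event, $Z_\alpha$ is within $2^d\delta a_n$ of its largest term. Letting $\delta\to0$, we obtain \eqref{clumptail} from \eqref{marginals}.

Finally, put $g(x)=(\ee^{\ii ux}-1-\ii ux)/x$. Then $g(0+)=0$ and $|g'(x)|\le C_u/(1+x)$. By \eqref{h},
\[
h(u/a_n)-\frac{\ii u\mu_G}{a_n}=\int_0^\infty g'(x)\,\frac{\mu_G}{a_n}\P_\alpha(Z_\alpha>xa_n)\,dx\longrightarrow\int_0^\infty g(x)\,\tau x^{-\tau}\,dx,
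\]
where we used \eqref{clumptail}, the domination \eqref{dom} and integration by parts. This proves the limit for $W^\circ$. Since $a_n=o(\mu_G)$, \eqref{clumptail} also implies \eqref{neg}, and Theorem \ref{null} transfers the limit to $W$.
\end{proof}

\begin{example}
For triangles, the edge and the triangle compete in \eqref{scale}. If $(np^2)^{\tau-1}\gg(\log n)^2$, the fluctuations come from single heavy pairs, and $a_n\asymp np^2(n^2p)^{1/\tau}$. If $np\to\infty$ and $(np^2)^{\tau-1}\ll(\log n)^2$, they come from triangles in which all three multiplicities are large, and $a_n\asymp(n^3p^3\log^2(np))^{1/\tau}$.
\end{example}

\subsection{Compound Poisson approximation at the threshold}

At the threshold the law of large numbers fails, and the validity of the approximation depends on $G$. Call a subgraph $H$ of $G_0$ \emph{densest} if $e(H)/v(H)=m(G_0)$. The graph $G_0$ is strictly balanced when it is its own only densest subgraph.

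\begin{theorem}\label{threshold}
Let the $Y_j$ be independent and bounded by a constant. Suppose that, uniformly in $j$,
\[
\P(Y_j\ge1)\asymp\P(Y_j\ge t)\asymp n^{-1/m(G_0)} .
\]
Then $W^\circ$ accompanies $W$ on the scale $\E W$ if and only if any two densest subgraphs of $G_0$ have an edge in common.
\end{theorem}

\begin{proof}
Put $\mu=\E W\asymp n^vp^d$, and take $\bar X=X$. If $U$ is a non-empty subset of a support and spans $v(U)$ vertices, then
\[
\ell_U(Y_U)\le\frac{C\mu}{n^{v(U)}p^{|U|}} .
\]
This is $O(\mu)$ in all cases, and $o(\mu)$ unless $U$ is densest. So the family is $K$-bounded with $K=O(\mu)$, and $\sigma^2=O(\mu^2)$.

Suppose that any two densest subgraphs share an edge. In each term of $\Pi$, at least one of the disjoint sets $U$ and $S_\alpha\cap S_\beta$ is not densest. The terms in which $U$ is not densest sum to $o(\mu)\sigma^2$. In the others, summing first over $\alpha$ gives a factor $o(\mu)$. Thus $\Pi=o(\mu^3)$, and Lemma \ref{ode} at $u/\mu$ proves that $W^\circ$ accompanies $W$.

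For the converse we compare third cumulants. By \eqref{attach}, each moment of $W/\mu$ and each cumulant of $W^\circ/\mu$ is bounded in $n$. So both variables converge along some subsequence, together with all their moments. The third cumulant of $W^\circ$ is $\E\sum_\alpha X_\alpha Z_\alpha^2$. That of $W$ is the sum of the joint cumulants of $X_\alpha,X_\beta,X_\gamma$ over the triples that are connected under $\sim$. Apart from $\E[X_\alpha X_\beta X_\gamma]$, each term of such a cumulant has as a factor the mean of a position meeting one of the other two. Since $\E D_j\le pK$, these terms sum to $O(pK\,\E W^2)=o(\mu^3)$. The third cumulants therefore differ by
\[
2\sum_{\beta\sim\alpha,\ \gamma\sim\alpha,\ \beta\not\sim\gamma}\E[X_\alpha X_\beta X_\gamma]+o(\mu^3).
\]
Suppose that $H_1$ and $H_2$ are edge-disjoint densest subgraphs. Both are induced. Let $\beta$ and $\gamma$ agree with $\alpha$ on the vertices of $H_1$ and $H_2$ respectively, and use distinct new vertices elsewhere. These triples contribute at least a constant multiple of
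\[
n^{3v-v(H_1)-v(H_2)}\,p^{3d-e(H_1)-e(H_2)}\asymp\mu^3 .
\]
The two limits have different third cumulants, so $W^\circ$ does not accompany $W$.
\end{proof}

\end{document}
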